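# The Worst-Case Iteration Count of the Saddle Point Algorithm for LP Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the projected saddle point (extragradient) iteration for standard form linear programs, with constant steps $0<\rho_2\le\rho_1$ satisfying $\rho_2(1+\rho_1^2\|A\|^2)<2\rho_1$. Let $R$ be the initial distance to the optimal pairs, let $\tau=R/(\rho_2\varepsilon)$, and let $\kappa$ be the squared ratio of $\|A\|$ to the least singular value of any basis. On every solvable problem, the residual of the current iterate is at most $\varepsilon$ after $\tau+O(\kappa\ln(1+\kappa))$ iterations, without restarts, averaging or nondegeneracy. The previous bound uniform in the cost and right-hand side was $O(\tau^2)$. For every nonzero matrix, the leading coefficient 1 is exact, and the worst-case count has order $\tau+\kappa\ln(\tau^2/\kappa)$ once $\tau^2/\kappa$ is large. Implied constants depend only on $\rho_1\|A\|$ and $\rho_2\|A\|$. On unsolvable problems, the upper bound holds with $\sqrt2\,\tau$ for convergence to a Farkas certificate, with $R$ referring to the nearest solvable problem.

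**Key words** linear programming; saddle point algorithm; extragradient method; last iterate; infeasibility

## Preface

In 1976, Korpelevich [2] introduced the extragradient method. In 1995, Shang, Zhang and Cheng [1] studied a version for LP with two step lengths, the first of which may be arbitrarily long. Their main theorem (Theorem 10) gives convergence when the set $B$ of positive variables is fixed and the primal and dual equations on $B$ are solvable. They also assert that the iteration count is governed by a ratio $g_{\max}/g_{\min}$ of characteristic roots.

In the same year, Tseng [3] derived linear convergence of the extragradient method from an error bound. For an error bound constant $H$, this argument gives $O(H^2\|A\|^2)$ iterations per digit. The constant $H$ depends on the cost $c$ and the right-hand side $b$, and it is unbounded even for a $1\times1$ matrix. In 2022, Cai, Oikonomou and Zheng [6] proved the residual bound $O(\|A\|R/\sqrt t)$ for equal steps. This is, to our knowledge, the best bound for the method that is uniform in $b$ and $c$. Its order cannot be improved if the matrix may depend on $t$ [5].

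Faster rates have been obtained by changing the method. Anchoring gives residuals of order $1/t$ [7, 8], and restarts give linear dependence on the error bound constant [9]. A multistage method with variable fixing has a count polynomial in the dimensions, the norm and circuit imbalance of $A$, and $\ln(1/\varepsilon)$ [13]. For the related PDHG iteration, infeasible problems are treated in [8, 10], and identification of the final basis in [11, 12].

We show that the unchanged iteration already has residual at most $R/(\rho_2(t-T_0))$ on solvable problems, for $t>T_0=O(\kappa\ln(1+\kappa))$. The topics are: (1) saddle points of perturbed problems; (2) convergence without either hypothesis of [1]; (3) a linear rate of $O(\kappa+H\|A\|)$ iterations per digit on solvable problems; (4) the main bound, Theorem 8; and (5) matching lower bounds for every nonzero matrix. We assume $\rho_2\le\rho_1$ and set the steps from the norm of the whole matrix.

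Several tools are borrowed. Theorem 2 is a form of the Lipschitz dependence of LP solutions on the right-hand side [15]. Our energy is Fukushima's regularized gap function [14]. Theorem 5 refines the contraction inequality of He [4], and the weights in Theorem 8 are modeled on the analysis of the proximal point method in convex minimization [16]. The main new steps are Theorems 3 and 4.

## 1 Saddle Point Conditions for Perturbed LP Problems

Let $A\ne0$ be a real $m\times n$ matrix. The primal and dual problems are

$$\max\{c^TX: AX+b=0,\ X\ge0\},\qquad \min\{b^T\lambda: A^T\lambda+c\le0\}.$$

Norms are Euclidean. A *basis* is a maximal linearly independent set $B$ of columns. Put

$$g_{\max}=\|A\|^2,\qquad g_{\min}=\min_{B\text{ a basis}}\ (\text{least eigenvalue of }A_B^TA_B),\qquad \kappa=g_{\max}/g_{\min}.$$

Write $z=(X,\lambda)$, $K=\mathbb R^n_+\times\mathbb R^m$, and

$$F(z)=Mz+f,\qquad M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad f=\begin{pmatrix}-c\\b\end{pmatrix}.$$

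The matrix $M$ is skew-symmetric. The polar cone of $K$ is $K^\circ=(-\mathbb R^n_+)\times\{0\}$, and the normal cone at $z\in K$ is $\mathcal N(z)=\{\nu\in K^\circ:\langle\nu,z\rangle=0\}$. The projection $\Pi$ onto $K$ satisfies $y-\Pi y\in\mathcal N(\Pi y)$.

For $r=(p,q)$, let LP$(r)$ be the problem with data $c+p$ and $b-q$. By complementary slackness, $z\in K$ is an optimal pair of LP$(r)$ exactly when $r-F(z)\in\mathcal N(z)$. An optimal pair exists exactly when the primal and dual are both feasible, that is, when $r$ lies in

$$\Omega=f+MK+K^\circ.$$

This set is the product of a polyhedron of vectors $p$ and a polyhedron of vectors $q$. Let $V(p,q)$ denote the optimal value on $\Omega$.

**Definition.** Let $r^*=(p^*,q^*)$ be the point of $\Omega$ of least norm, and let $Z^*$ be the set of optimal pairs of LP$(r^*)$.

Thus LP$(r^*)$ is the nearest solvable problem, and the original problem is solvable exactly when $r^*=0$.

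**Theorem 1.** The following hold.

(a) $\langle r^*,r-r^*\rangle\ge0$ for all $r\in\Omega$.

(b) $-r^*\in K$, $Mr^*\in K^\circ$, and $\langle r^*,r^*-f\rangle=0$.

(c) If $z^*\in Z^*$ and $\nu^*=r^*-F(z^*)$, then $\langle r^*,Mz^*\rangle=\langle r^*,\nu^*\rangle=0$.

*Proof.* Part (a) is the optimality condition for $r^*$. Taking $r=r^*+My+\nu$ gives $\langle r^*,My+\nu\rangle\ge0$ for all $y\in K$ and $\nu\in K^\circ$. This proves the two inclusions, and also $\langle r^*,r^*-f\rangle\ge0$. Taking $r=f$ gives the reverse inequality. The two numbers in (c) are nonnegative and have sum $\langle r^*,r^*-f\rangle=0$. ∎

The same argument in each factor of $\Omega$ gives $b^Tq^*=\|q^*\|^2$ and $-c^Tp^*=\|p^*\|^2$. By (b), $A^Tq^*\ge0$, $p^*\le0$ and $Ap^*=0$. So a nonzero $q^*$ is a Farkas certificate of primal infeasibility, and a nonzero $-p^*$ is one of dual infeasibility.

**Theorem 2.** Let $\chi=g_{\min}^{-1/2}$. For $(p,q),(p',q')\in\Omega$,

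$$|V(p,q)-V(p',q)-V(p,q')+V(p',q')|\le\chi\|p-p'\|\,\|q-q'\|.$$

*Proof.* Let $\Omega_B$ be the set of $r$ for which $B$ is a primal and dual feasible basis of LP$(r)$. Primal feasibility involves only $q$, and dual feasibility only $p$. So $\Omega_B$ is a product of two closed polyhedra. These sets cover $\Omega$, and on $\Omega_B$,

$$V(p,q)=(c+p)_B^TA_B^+(q-b),\qquad\|A_B^+\|\le\chi,$$

where $A_B^+$ is the pseudoinverse.

Map the unit square into $\Omega$ by $(s,s')\mapsto(p+s(p'-p),\,q+s'(q'-q))$. The preimages of the $\Omega_B$ are finitely many closed rectangles covering the square. Extending their sides gives a grid in which every cell lies in one rectangle. On a cell of area $a$, the alternating sum of $V$ over the corners has modulus at most $a\chi\|p-p'\|\|q-q'\|$. These sums add up to the alternating sum for the square. ∎

## 2 Application to the Iterative Formula

Take any $z(0)\in K$ and put $R=\operatorname{dist}(z(0),Z^*)$. The iteration is

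$$w(t)=\Pi\big(z(t)-\rho_1F(z(t))\big),\qquad z(t+1)=\Pi\big(z(t)-\rho_2F(w(t))\big).\tag{1}$$

With $w=(X_I,\lambda_I)$, this is formula (41′) of [1], whose last line we read as truncating the negative entries of $X(t+1)$. As in [1], the steps are

$$\rho_1=\frac{k}{\sqrt{\mu g_{\max}}},\qquad\rho_2=\frac{2\rho_1}{k^2+1}.$$

We allow all real $k\ge1$ and $\mu>1$. This is exactly the range of steps stated in the abstract. The letter $C$ denotes positive constants depending only on $k$ and $\mu$.

The *residual* is

$$d(t)=\frac{z(t)-w(t)}{\rho_1}=\begin{pmatrix}\min\{X(t)/\rho_1,\ -A^T\lambda(t)-c\}\\AX(t)+b\end{pmatrix}.$$

It measures primal feasibility, dual feasibility and complementarity, and it vanishes exactly at saddle points.

**Scaling.** Multiply $A,b,c$ by $\rho_1$ and divide both steps by $\rho_1$. The iterates, $Z^*$ and $\kappa$ are unchanged, while $d$ and $r^*$ are multiplied by $\rho_1$. In Theorems 3–5 and in all remaining proofs we therefore assume

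$$\rho_1=1,\qquad\rho_2=\theta:=\frac2{k^2+1}\le1,\qquad\|M\|^2=\frac{k^2}\mu,\qquad\chi^2=\frac{\mu\kappa}{k^2}.$$

Put

$$\eta=1-\sqrt{\frac{1+k^2/\mu}{1+k^2}}\in(0,1),\qquad N=\left\lceil\frac{18(\chi+2)^2}{\theta^3\eta}\right\rceil.$$

Then $N\ge72$ and $\kappa/C\le N\le C\kappa$. By skew-symmetry, $\|(I-M)x\|^2=\|x\|^2+\|Mx\|^2\le2(1-\eta)^2\|x\|^2/\theta$. Hence, for all $x$ and $y$,

$$2\theta\langle(I-M)x,y\rangle\le(1-\eta)\big(2\theta\|x\|^2+\|y\|^2\big).\tag{2}$$

**Notation.** We write time as a subscript or omit it, and a prime means time $t+1$. Define

$$v=(z-z')/\theta,\qquad e=v-d,\qquad h=d'-d.$$

By (1),

$$d=F(z)+\nu,\quad\nu\in\mathcal N(w);\qquad v=F(w)+\omega,\quad\omega\in\mathcal N(z').\tag{3}$$

So $d,v\in\Omega$, and

$$\omega-\nu=e+Md,\qquad\nu'-\nu=h+\theta Mv.\tag{4}$$

Put $\bar d=d-r^*$, $\bar v=v-r^*$ and $\ell=\langle r^*,\bar v\rangle$. Define the energy

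$$E=\|d\|^2-2\langle\nu,z\rangle-\|r^*\|^2.$$

By Theorem 1(a) and $\langle\nu,z\rangle\le0$, we have $\ell\ge0$ and $E\ge\|\bar d\|^2$.

**Theorem 3.** At every iteration,

$$E'\le E-\eta\big(2\theta\|e\|^2+\|h\|^2\big),\qquad E'\le\|\bar v\|^2+2\ell.$$

*Proof.* We have $\langle\nu,z\rangle=\langle\nu,d\rangle$ and $d'-v=h-e$. By (4),

$$\begin{aligned}E'-E&=2\langle d,h\rangle+\|h\|^2-2\langle\nu'-\nu,d'\rangle-2\langle\nu,h\rangle\\&=-\|h\|^2-2\theta\langle Mv,h-e\rangle-2\langle\nu,h\rangle.\end{aligned}$$

By (3) and $\theta\le1$,

$$S_1:=\langle\nu,\theta e+(1-\theta)h\rangle=\langle\nu,w-\theta z'-(1-\theta)w'\rangle\ge0,$$

$$S_2:=\theta\langle\omega,h-e\rangle=\langle\omega,\theta(z'-w')+z'-z\rangle\ge-\langle\omega,z\rangle\ge0.$$

By (4), $S_1+S_2=\langle\nu,h\rangle+\theta\langle e+Md,h-e\rangle$. Therefore

$$E'-E+2S_1+2S_2=-\|h\|^2-2\theta\|e\|^2+2\theta\langle(I-M)e,h\rangle.$$

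By (2), this gives the first inequality, and also $E'\le E+2\langle\omega,z\rangle$. Since $\langle\omega,w\rangle\le0$, we have $\langle\omega,z\rangle\le\langle\omega,d\rangle$. Hence

$$E'+\|r^*\|^2\le\|d\|^2+2\langle\omega-\nu,d\rangle=\|d\|^2+2\langle e,d\rangle\le\|v\|^2.$$

Finally, $\|v\|^2-\|r^*\|^2=\|\bar v\|^2+2\ell$. ∎

The mean $G_t=(E_t+E_{t+1})/2$ is thus nonincreasing, and

$$\|\bar d_{t+1}\|^2\le G_t,\qquad G_{t+1}\le\|\bar v_t\|^2+2\ell_t.\tag{5}$$

Write $v_t=(p_t,q_t)$. By (3), $X_I(t)$ is primal feasible for the perturbation $q_t$, and $\lambda_I(t)$ is dual feasible for the perturbation $p_t$. So both brackets are nonnegative in the *corrected duality gap*

$$U_t=\big[V(p^*,q_t)-(c+p^*)^TX_I(t)\big]+\big[(b-q^*)^T\lambda_I(t)-V(p_t,q^*)\big].$$

Put $u_t=2U_t/\theta$. The next theorem says that this gap decreases like the objective in gradient descent, up to an error paid for by the energy.

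**Theorem 4.** For every $t\ge0$ and $s\in(0,1]$,

$$u_{t+1}-u_t\le-2(1-s)\|\bar v_t\|^2+\frac N{2s}(G_t-G_{t+1}).$$

*Proof.* Let $\hat p$ be the first block of $d_{t+1}$, and let $\hat q=AX(t+2)+b$ be the second block of $d_{t+2}$. Then $\xi=(\hat p,\hat q)\in\Omega$. Put $\bar\xi=\xi-r^*$.

By (3), $(X_I(t+1),\lambda(t+1))$ is an optimal pair of LP$(\hat p,q_{t+1})$, and $(X(t+2),\lambda_I(t+1))$ is an optimal pair of LP$(p_{t+1},\hat q)$. By the feasibility of $X_I(t)$ and $\lambda_I(t)$,

$$V(\hat p,q_{t+1})-V(\hat p,q_t)\le(c+\hat p)^T\big(X_I(t+1)-X_I(t)\big),$$

$$V(p_{t+1},\hat q)-V(p_t,\hat q)\ge(b-\hat q)^T\big(\lambda_I(t+1)-\lambda_I(t)\big).$$

Use Theorem 2 to replace $\hat p$ by $p^*$ and $\hat q$ by $q^*$ on the left sides. By the Cauchy–Schwarz inequality,

$$U_{t+1}-U_t\le\langle\bar\xi,w_{t+1}-w_t\rangle+\chi\|\bar\xi\|\,\|v_{t+1}-v_t\|.$$

Let $\delta=\|e_t\|+\|h_t\|+\|e_{t+1}\|+\|h_{t+1}\|$. Then $\|\xi-v_t\|\le\delta$ and $\|v_{t+1}-v_t\|\le\delta$. Also $w_{t+1}-w_t=-\theta\bar v_t-\theta r^*-h_t$, and $\langle\bar\xi,r^*\rangle\ge0$ by Theorem 1(a). Hence

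$$\begin{aligned}U_{t+1}-U_t&\le-\theta\|\bar v_t\|^2+(\chi+2)\,\delta\,(\|\bar v_t\|+\delta)\\&\le-\theta(1-s)\|\bar v_t\|^2+\frac{3(\chi+2)^2}{4s\theta}\,\delta^2.\end{aligned}$$

The second line uses Young's inequality and $\chi+2\le(\chi+2)^2/(2s\theta)$. By the Cauchy–Schwarz inequality and Theorem 3,

$$\delta^2\le\Big(\frac1\theta+2\Big)\frac{E_t-E_{t+2}}\eta\le\frac6{\theta\eta}(G_t-G_{t+1}).$$

Substitute this bound and multiply by $2/\theta$. ∎

**Theorem 5.** Let $z^*\in Z^*$ and $D_t=\|z_t-z^*+t\theta r^*\|^2$. Then

$$D_{t+1}\le D_t-\theta^2u_t-2\theta^2t\,\ell_t-\eta\big(2\theta\|\bar d_t\|^2+\theta^2\|\bar v_t\|^2\big).$$

*Proof.* Let $z^*=(X^*,\lambda^*)$ and $\nu^*=r^*-F(z^*)$. Feasibility of $\lambda^*$ and $X^*$ gives $V(p^*,q_t)\le(b-q_t)^T\lambda^*$ and $V(p_t,q^*)\ge(c+p_t)^TX^*$. Since $b-q_t=-AX_I$ and $b-q^*=-AX^*$,

$$U\le-\langle\nu^*,w\rangle-\langle\omega,z^*\rangle.\tag{6}$$

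By (3), $\bar v=M(w-z^*)+\omega-\nu^*$. So (6) yields

$$\langle\bar v,w-z^*\rangle\ge U+\langle\omega,w\rangle.\tag{7}$$

Put $y=\bar d-\theta\bar v$, so that $z'-w=y+(1-\theta)r^*$. By (3), (4) and Theorem 1(b),

$$\begin{aligned}-\langle\omega,w\rangle&\le\langle\omega-\nu,z'-w\rangle\\&=\langle e+M\bar d,y\rangle+\langle Mr^*,z'-w\rangle+(1-\theta)\langle\omega-\nu,r^*\rangle\\&\le\langle e+M\bar d,y\rangle+\langle r^*,Mw+\omega\rangle\\&=\langle e+M\bar d,y\rangle+\ell.\end{aligned}\tag{8}$$

Now $z=w+\bar d+r^*$ and $e+M\bar d=\bar v-(I-M)\bar d$. By (7) and (8),

$$\langle\bar v,z-z^*+t\theta r^*\rangle\ge U+t\theta\ell+\|\bar d\|^2+\theta\|\bar v\|^2-\theta\langle(I-M)\bar d,\bar v\rangle.$$

Insert this in $D_{t+1}-D_t=-2\theta\langle\bar v,z-z^*+t\theta r^*\rangle+\theta^2\|\bar v\|^2$, and apply (2) to the vectors $\bar d$ and $\theta\bar v$. ∎

We next use the following published error bound [17]. For an affine variational inequality on a polyhedron with nonempty solution set, there are $H_0,\varepsilon_0>0$ such that the distance from $z$ to the solution set is at most $H_0\|z-\Pi(z-F(z))\|$ whenever this norm is at most $\varepsilon_0$. With a larger constant, the bound then holds on any bounded set.

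In Theorem 6, the solvable case is the classical argument of [3, 4]. The reduction to that case follows the one for PDHG in [10].

**Theorem 6.** For every $b,c$ and $z(0)\in K$, the sequence $z(t)+t\rho_2r^*$ converges geometrically to a point $z_\infty$, and $z_\infty-sr^*\in Z^*$ for all large $s$. In particular, on a solvable problem $z(t)$ converges to an optimal pair.

*Proof.* (1) Let $r^*=0$. By Theorem 5,

$$\|z_{t+1}-z^*\|^2\le\|z_t-z^*\|^2-2\eta\theta\|d_t\|^2\qquad(z^*\in Z^*).\tag{9}$$

The iterates are therefore bounded, and by the error bound $\operatorname{dist}(z_t,Z^*)$ decreases geometrically. By (9), $\|z_j-z_t\|\le2\operatorname{dist}(z_t,Z^*)$ for $j\ge t$. This proves the claim.

The argument also applies when some variables have no sign constraint. Indeed, (9) follows from the proof of Theorem 5 with $U$ replaced by $0$, since the right side of (6) is nonnegative.

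(2) In general, Theorem 5 shows that $z_t+t\theta r^*$ and $d_t$ are bounded. Let $J_1=\{i:p_i^*<0\}$ and $J_2=\{i:(A^Tq^*)_i>0\}$. These sets are disjoint, because $p^*\le0$, $A^Tq^*\ge0$ and $Ap^*=0$.

On $J_1$, the entries of $X$ and $X_I$ tend to $+\infty$, so the projections are eventually inactive there. On $J_2$, the entries of $X$ are bounded, while those of $A^T\lambda$ and $A^T\lambda_I$ tend to $-\infty$. So $X$ and $X_I$ eventually vanish on $J_2$.

Delete the columns $J_2$ from LP$(r^*)$ and drop the sign constraints on $J_1$. By Theorem 1(c), every point of $Z^*$ solves this reduced problem. Its matrix satisfies $Mr^*=0$. Hence, for large $t$, the points $z_t+t\theta r^*$ and $w_t+(t\theta+1)r^*$ obey (1) for the reduced problem. By step (1) of this proof, the former converge geometrically to a solution $z_\infty$ of that problem, extended by zero on $J_2$. For large $s$, the point $z_\infty-sr^*$ also satisfies the sign constraints on $J_1$ and the dual constraints on $J_2$, so it lies in $Z^*$. ∎

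**Theorem 7.** Let the problem be solvable, and let $H$ satisfy $\operatorname{dist}(z(t),Z^*)\le H\|d(t)\|$ for all $t$. (Such an $H$ exists by the error bound.) Then

$$\|d(t)\|\le C\|A\|R\,\exp\Big(-\frac t{C(\kappa+H\|A\|)}\Big).$$

*Proof.* Put $\hat H=\max\{1,H/\theta\}$ and $Q_t=\operatorname{dist}(z_t,Z^*)^2/\theta^2$. Then $Q_t\le\hat H^2E_t\le2\hat H^2G_t$. By Theorem 5 with $z^*$ nearest to $z_t$,

$$Q_{t+1}\le Q_t-u_t-\eta\|v_t\|^2.\tag{10}$$

Let $\Gamma_t=NG_t+u_t+Q_t/\hat H$. By (5), (10) and Theorem 4 with $s=1/2$,

$$\Gamma_t-\Gamma_{t+1}\ge G_{t+1}+u_t/\hat H.$$

Using this at $t$ and $t+1$,

$$\Gamma_{t+2}\le\Gamma_{t+1}\le(N+2\hat H)G_{t+1}+u_{t+1}\le(N+2\hat H)(\Gamma_t-\Gamma_{t+2}).$$

Thus every two steps multiply $\Gamma$ by at most $1-1/(N+2\hat H+1)$. By (5) and (10), $\Gamma_1\le(N/\eta+2)R^2/\theta^2$ and $\|d_{t+1}\|^2\le\Gamma_t/N$. This proves the bound for $t\ge2$. For $t\le1$, use (9). ∎

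**Theorem 8 (main theorem).** Let $A\ne0$, $b$, $c$ and $z(0)\in K$ be arbitrary, and let $k\ge1$, $\mu>1$ and $\varepsilon>0$. Put $\tau=R/(\rho_2\varepsilon)$. Let $\sigma=1$ if the problem is solvable, and $\sigma=2$ otherwise. Then $\|d(t)-r^*\|\le\varepsilon$ for every

$$t\ \ge\ \sqrt\sigma\,\tau+C\kappa\ln\Big(1+\min\Big\{\frac{\tau^2}\kappa,\ \kappa\Big\}\Big)+4.\tag{11}$$

In particular, with $T_0=C\kappa\ln(1+\kappa)+4$,

$$\|d(t)-r^*\|\le\frac{\sqrt\sigma\,R}{\rho_2\,(t-T_0)}\qquad(t>T_0).\tag{12}$$

*Proof.* (1) *A decreasing quantity.* Take $z^*\in Z^*$ nearest to $z_0$, and put $W_t=\sigma D_t/\theta^2$. Since $\ell_t=0$ when $\sigma=1$, Theorem 5 gives in both cases

$$W_{t+1}-W_t\le-u_t-4t\ell_t-\eta\|\bar v_t\|^2.\tag{13}$$

Let $\alpha_1=\beta_1=0$. Suppose that for each $t\ge1$ there is $s\in(0,1]$ with

$$0\le\beta_{t+1}\le\beta_t+1,\qquad N\beta_{t+1}\le2s\alpha_t,\qquad0\le\alpha_{t+1}-\alpha_t\le2(1-s)\beta_{t+1}+\eta.\tag{14}$$

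Then $\beta_2=0$, so $\beta_{t+1}\le t-1$ and $\alpha_{t+1}-\alpha_t\le2t$. For $\Lambda_t=\alpha_tG_t+\beta_tu_t+W_t$,

$$\begin{aligned}\Lambda_{t+1}-\Lambda_t={}&(\alpha_{t+1}-\alpha_t)G_{t+1}-\alpha_t(G_t-G_{t+1})+\beta_{t+1}(u_{t+1}-u_t)\\&+(\beta_{t+1}-\beta_t)u_t+W_{t+1}-W_t.\end{aligned}$$

By (5), (13), (14) and Theorem 4, this is at most

$$\big(\alpha_{t+1}-\alpha_t-2(1-s)\beta_{t+1}-\eta\big)\|\bar v_t\|^2+2(\alpha_{t+1}-\alpha_t-2t)\ell_t\le0.$$

Since $\Lambda_1=W_1\le W_0$, we obtain $\alpha_t\|\bar d_{t+1}\|^2\le\sigma R^2/\theta^2$. So $\|\bar d_{t+1}\|\le\varepsilon$ whenever $\alpha_t\ge Y:=\sigma\tau^2>0$. If $R=0$, Theorem 5 gives $\bar d_t=0$ for all $t$.

(2) *Choice of weights.* While $\alpha_t<2N^2$, take

$$s=\tfrac12,\qquad\beta_{t+1}=\alpha_t/N,\qquad\alpha_{t+1}=\alpha_t+\min\{\eta+\alpha_t/N,\ N\}.$$

These choices satisfy (14). Let $t_0$ be the first index with $\alpha_{t_0}\ge2N^2$. Then $\beta_{t_0}\ge2N-1$. For $t=t_0+j$ with $j\ge0$, take

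$$\alpha_t=\alpha_{t_0}+j^2,\qquad\beta_{t+1}=2N+j,\qquad s=\frac{3N}{2\beta_{t+1}}\le\frac34.$$

The first condition of (14) is clear. The second follows from $(2N+j)^2\le3(2N^2+j^2)$, and the third from $2j+1\le2j+N$.

(3) *Counting.* Put $Y_0=\min\{Y,N^2-N\}$. While $\alpha_t<Y_0$, each step multiplies $\alpha_t+\eta N$ by $1+1/N$. So $\alpha_t\ge Y_0$ at some index at most

$$2+(N+1)\ln\big(1+Y_0/(\eta N)\big).$$

If $Y>Y_0$, this logarithm is at least 1. The subsequent increments before $t_0$ are at least $N-1$, so at most $N+3$ further steps reach $t_0$. At most $\sqrt Y+1$ more steps give $\alpha_t\ge Y$. In all cases, $\|\bar d_t\|\le\varepsilon$ for

$$t\ge\sqrt Y+3N\ln\Big(1+\frac{\min\{Y,N^2\}}{\eta N}\Big)+4.$$

Now (11) follows from $\kappa/C\le N\le C\kappa$ and the inequality $\ln(1+ax)\le a\ln(1+x)$ for $a\ge1$, $x\ge0$. Bounding the minimum in (11) by $\kappa$ gives (12). ∎

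## 3 Some Exactly Computable Examples

Fix $A$, $k$ and $\mu$. Let $T_A(\tau)$ be the least integer $T\ge0$ such that $\|d(t)\|\le R/(\rho_2\tau)$ for all $t\ge T$, all solvable data $b,c$, and all $z(0)\in K$.

**Theorem 9.** For every $A\ne0$ and $\tau>0$,

$$T_A(\tau)\ge\tau-C\sqrt\kappa,\qquad T_A(\tau)\ge\frac{\mu\kappa}{3k^2}\ln\frac{k^2\theta^2\tau^2}{\mu\kappa}.$$

Consequently $T_A(\tau)/\tau\to1$ as $\tau\to\infty$. For $\tau^2\ge C\kappa$, the number $T_A(\tau)$ is within a factor $C$ of $\tau+\kappa\ln(\tau^2/\kappa)$.

*Proof.* (1) *Motion along a line.* Let $A_j$ be a nonzero column and put $a=A_j/\|A_j\|$. This column belongs to a basis, so $\|A_j\|\ge1/\chi$. Put $R_0=\theta\tau-\chi$. We may assume $R_0\ge1$, since otherwise the first bound is trivial.

Take $b=-a$ and $c_j=0$, with all other $c_i$ sufficiently negative. Start at $X=0$, $\lambda=-R_0a$. An optimal pair has $\lambda^*=0$ and the single nonzero entry $X_j^*=1/\|A_j\|$. Hence $R<R_0+\chi=\theta\tau$.

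By induction, as long as $t\theta\le R_0-1$,

$$X(t)=X_I(t)=0,\qquad\lambda(t)=-(R_0-t\theta)a,\qquad\|d_t\|=1>R/(\theta\tau).$$

Thus $T_A(\tau)\ge\tau-(\chi+1)/\theta$.

(2) *Motion along a spiral.* Let $B$ attain $g=g_{\min}=\chi^{-2}$. Choose unit vectors $x,y$ with $A_Bx=\sqrt g\,y$ and $A_B^Ty=\sqrt g\,x$. Let $X^*$ be supported on $B$ with sufficiently large positive entries, and let $\lambda^*=0$. Take $b=-AX^*$ and $c_B=0$, with all other $c_i$ sufficiently negative. Start at $z^*+(x,0)$, where $x$ is extended by zero. Then $R\le1$.

By (9), the iterates stay within distance 1 of $z^*$. So both projections set the entries outside $B$ to zero and leave the others unchanged. The error stays in the plane spanned by $(x,0)$ and $(0,y)$, and

$$\|d_t\|^2=gS^t,\qquad S=(1-\theta g)^2+\theta^2g<1.$$

This $S$ is the factor in Theorem 7 of [1]. Minimizing over $g$ gives $S\ge\theta-\theta^2/4\ge3\theta/4$. Also $1-S\le2\theta g$. Hence $\ln(1/S)\le(1-S)/S\le3g$. The requirement $gS^T\le(\theta\tau)^{-2}$ now gives the second bound.

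The two consequences follow by comparison with (11). ∎

**The other truncation rule.** Formula (41) of [1] replaces the second projection by the rule that $X_i(t+1)=0$ whenever the $i$-th entry of $X_I(t)$ is zero. No global theorem holds for that rule over our range of steps.

Take $A=1$, $b=-1$, $c=0$, $k=3$ and $\mu=9/7$, and put $y=-\sqrt7\,\lambda$. Then $X_I=\max\{X-y,0\}$ and $y'=y+\frac75(X_I-1)$. Moreover $X'=X-\frac15y-\frac75(X-1)$ if $X_I>0$, and $X'=0$ otherwise. The pair $(X,y)$ has the cycle

$$\Big(0,-\frac14\Big)\to\Big(\frac{29}{20},-\frac{13}{10}\Big)\to\Big(\frac{27}{25},\frac{23}{20}\Big)\to\Big(0,-\frac14\Big).$$

## 4 Characteristics and Limits of the Bounds

(a) Theorems 6 and 8 allow changing supports, degeneracy, multiple optima, dependent rows and infeasibility. The dimensions do not appear in (11), and $b,c$ enter only through $R$ and $\sigma$.

(b) Since $\ln(1+x)\le x$, the count (11) is at most $C(1+\tau^2)$ for every $\kappa$. It therefore contains the $t^{-1/2}$ rate of [6] for LP, and extends that rate to long prediction steps and unsolvable problems.

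(c) The ratio $g_{\max}/g_{\min}$ only delays the $1/t$ rate and does not multiply it. Taking $\tau=\kappa$ in Theorem 9 shows that a delay of order $\kappa\ln\kappa$ in (12) is necessary for large $\kappa$.

(d) Theorem 9 shows that no count depending only on $\kappa$ and a power of $\ln(1/\varepsilon)$ holds for iteration (1), even with $\|A\|$ and $R$ fixed. This lower bound does not apply to other methods, such as that of [13].

(e) When $H\|A\|\ge\kappa$, Theorem 7 gives $O(H\|A\|)$ iterations per digit. This is the linear dependence that [9] obtains by restarting.

(f) The number $\kappa$ can be exponentially large in the size of $A$, although by Theorem 9 no smaller quantity can replace it, up to constants. We do not treat $k<1$, and we do not claim that the factor $\sqrt2$ for unsolvable problems is sharp.

## PUBLICATIONS

1. Shang Yi, Zhang Guoguang, Cheng Mengjin. A Discussion of the Saddle Point Algorithm for Large Scale LP Problems. Journal of National University of Defense Technology, Vol. 17, No. 1, 1995
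2. G. M. Korpelevich. The Extragradient Method for Finding Saddle Points and Other Problems. Ekonomika i Matematicheskie Metody, Vol. 12, 1976
3. P. Tseng. On Linear Convergence of Iterative Methods for the Variational Inequality Problem. J. Comput. Appl. Math., Vol. 60, 1995
4. B. He. A Class of Projection and Contraction Methods for Monotone Variational Inequalities. Appl. Math. Optim., Vol. 35, 1997
5. N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar. Last Iterate Is Slower than Averaged Iterate in Smooth Convex-Concave Saddle Point Problems. COLT, 2020
6. Y. Cai, A. Oikonomou, W. Zheng. Tight Last-Iterate Convergence of the Extragradient and the Optimistic Gradient Descent-Ascent Algorithm for Constrained Monotone Variational Inequalities. arXiv:2204.09228
7. T. Yoon, E. K. Ryu. Accelerated Algorithms for Smooth Convex-Concave Minimax Problems with $O(1/k^2)$ Rate on Squared Gradient Norm. ICML, 2021
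8. H. Lu, J. Yang. Restarted Halpern PDHG for Linear Programming. arXiv:2407.16144
9. D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster First-Order Primal-Dual Methods for Linear Programming Using Restarts and Sharpness. Math. Program., Vol. 201, 2023
10. D. Applegate, M. Díaz, H. Lu, M. Lubin. Infeasibility Detection with Primal-Dual Hybrid Gradient for Large-Scale Linear Programming. arXiv:2102.04592
11. H. Lu, J. Yang. On the Geometry and Refined Rate of Primal-Dual Hybrid Gradient for Linear Programming. arXiv:2307.03664
12. T. Liu, H. Lu, D. Ge. On Finite Identification in PDHG for Linear Programming. arXiv:2612.41255
13. R. Cole, C. Hertrich, Y. Tao, L. A. Végh. A First Order Method for Linear Programming Parameterized by Circuit Imbalance. arXiv:2311.01959
14. M. Fukushima. Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems. Math. Program., Vol. 53, 1992
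15. O. L. Mangasarian, T.-H. Shiau. Lipschitz Continuity of Solutions of Linear Inequalities, Programs and Complementarity Problems. SIAM J. Control Optim., Vol. 25, 1987
16. O. Güler. On the Convergence of the Proximal Point Algorithm for Convex Minimization. SIAM J. Control Optim., Vol. 29, 1991
17. Z.-Q. Luo, P. Tseng. Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem. SIAM J. Optim., Vol. 2, 1992
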